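# THE MEMORY COST OF IGNORING A DECISION-NULL DISTRACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An encoder that can reread its history reaches zero regret with the fewest codes while ignoring decision-null nuisance (Anonymous, 2027). We determine exactly how far this extends to recurrent encoders, which retain only their current code. Our encoders are time-homogeneous and may randomize, actions are deterministic functions of the code, and the nuisance is a finite-valued process independent of the controlled system.

For a stationary nuisance, the worst-case factor by which ignoring it enlarges the codebook is, at zero regret, the least period of a periodic sequence in its support. Over all regret levels and finite task families, the factor is the number of states of its smallest hidden Markov model. Both formulas are cases of a comparison theorem: the worst-case cost of replacing one nuisance by another is the size of the smallest transducer that converts the replacement into the original.

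The separation also holds for a single deployed task. Suppose the nuisance is ergodic, with $n\ge2$ symbols and a smallest hidden Markov model of $k$ states. For every $m\ge n$ there is a finite POMDP in which $m$ codes that read it earn 99% of the optimal value. Without it, $km-1$ codes earn at most 1%, and $km$ codes suffice. A stationary nuisance is free to discard in every deployed single-task problem if and only if it is exchangeable.

## 1 INTRODUCTION

Two agents control the same system with the same small memory. The first watches a raw video feed, in whose corner a watermark cycles through $p$ patterns from a random starting point. The second watches the feed with the watermark removed. The watermark is independent of the system and changes no reward, and a single frame of it does not even reveal the time. Yet if the task calls for a rhythm of period $p$, the first agent can follow the watermark while the second must count. Cleaning the video has cost memory.

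Theorem 5 of Anonymous (2027) rules out such a cost for history encoders. The smallest zero-regret codebook has size $m_{\rm dec}^{\rm reach}$, the least number of action profiles that cover the reachable decisions, and a nuisance-free encoder attains it. That theorem assumes that the encoder class contains this encoder, which may consult the entire history at every step. A recurrent encoder cannot do so, and the assumption can fail.

We ask *how many more codes a recurrent encoder needs when it ignores a distractor*. One upper bound is immediate: the encoder can generate a private substitute, at the cost of multiplying its codebook by the size of the generator. We prove that this is optimal in the worst case, for every distractor. No general method can share states between the generator and the task, or replace the distractor with a cheaper process. Our contributions are:

1. **An exact comparison theorem.** For any two nuisances, we determine the worst-case ratio of codebook sizes, both at zero regret and over all regret levels (Section 3).
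2. **The cost of ignoring.** For a stationary nuisance these ratios become its least period and its hidden Markov size (Section 3).
3. **Separations in deployment.** For a single task we determine the factors again. At zero regret, and for ergodic nuisances at positive regret, a controller below the threshold loses almost all of the value (Section 4).
4. **A small example.** Two actions and decision rank three already permit an unbounded factor at constant regret, for long horizons (Section 4).

## 2 RELATED WORK

**Exogenous noise.** Methods that remove exogenous variables rely on the existence of an optimal policy that does not use them (Dietterich et al., 2018; Efroni et al., 2022). Anonymous (2027) adds optimality of the codebook size. Its Appendix A.2 also observes that a nuisance bit can serve as a coin that balances two tasks. We give every encoder private coins, so the savings here come from temporal structure.

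**Finite memory and clocks.** Minimal recurrent memory is studied in the theory of incompletely specified machines (Paull & Unger, 1959), and recently in imitation and POMDP control (Li et al., 2026; Kutay et al., 2026). It is classical that a clock can strengthen a finite machine (Salomaa, 1968; Cover, 1969; Hellman & Cover, 1970). Bernstein et al. (2005) strengthen decentralized controllers with an autonomous Markov chain. These are the closest precedents for an independent stream being useful. We determine the worst-case saving from an arbitrary stream, for which we know no earlier formula.

**External memory.** An agent can write information into its environment (Peshkin et al., 1999) or read traces of its past there (Martin et al., 2026). The latter work measures the benefit by comparing the capacities needed with and without the traces, as we do. Our nuisance cannot be written to and records nothing about the controlled system.

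**Comparison and generation.** Theorem 1 has the form of Blackwell's (1953) theorem, with memory in place of information. The size of hidden Markov generators is studied by Löhr & Ay (2009), and tests that certify memory from observed correlations by Budroni et al. (2019). Our use of Ramsey's theorem to make an algorithm treat its inputs uniformly follows Yao (1981).

## 3 THE EXCHANGE RATE BETWEEN NUISANCES

### 3.1 Setting

An *instance* consists of a finite POMDP, called the core, a discount $\gamma\in(0,1)$, and finitely many tasks. Task $\tau$ has rewards in $[0,1]$ and a scoring law $\mu_\tau$ on reachable core histories $h=(o_0,a_0,\dots,a_{t-1},o_t)$, whose length is $t$. Its action regret is
$$\ell_\tau(h,a)=V^\star_\tau(h)-Q^\star_\tau(h,a).$$

A *nuisance* is the law $\nu$ of a process $(N_t)_{t\ge1}$ on a finite alphabet $[n]$. It is generated independently of the core, is unaffected by actions, and is shown alongside the observations. It therefore changes no optimal value. We write $\nu(w)$ for the probability that the process begins with the word $w$.

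A *recurrent encoder* with $M$ codes uses two fixed stochastic kernels:
$$Z_0\sim\iota(\cdot\mid O_0),\qquad Z_t\sim U(\cdot\mid Z_{t-1},A_{t-1},O_t,N_t).$$
A *head* is any map $g$ from codes to actions. As in Anonymous (2027), the distortion is
$$D=\max_\tau\min_g\ \mathbb E\,\ell_\tau\big(H,g(Z_{|H|})\big),\qquad H\sim\mu_\tau ,$$
where the nuisance is drawn independently of $H$. Let $M_\nu(\epsilon)$ be the least number of codes that achieves $D\le\epsilon$. An encoder is *blind* if it ignores the nuisance. Equivalently, it reads the one-symbol nuisance, denoted $\emptyset$.

**Definition 1 (Converter).** *A $k$-state converter has an initial law on $[k]$ and a stochastic kernel $K(a,j'\mid j,b)$. In state $j$ it reads a symbol $b$, emits $a$, and moves to $j'$. Write $K\nu'$ for its output law on input $\nu'$.*

- *$c(\nu'\to\nu)$ is the least $k$ for which some converter has $K\nu'=\nu$.*
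- *$c_0(\nu'\to\nu)$ is the least $k$ for which some converter has $(K\nu')(w)=0$ whenever $\nu(w)=0$.*

*Either number is infinite if no such converter exists.*

### 3.2 Exact exchange rates

**Theorem 1 (Comparison of nuisances).** *Let $\nu,\nu'$ be any nuisances, and put $c=c(\nu'\to\nu)$ and $c_0=c_0(\nu'\to\nu)$.*

(i) ***Simulation.*** *In every instance, $M_{\nu'}(0)\le c_0M_\nu(0)$, and $M_{\nu'}(\epsilon)\le cM_\nu(\epsilon)$ for all $\epsilon\ge0$.*

(ii) ***Zero regret.*** *For every integer $1\le k<c_0$ there is an $R$ such that, for every $m>R$, some single-task instance has*
$$M_\nu(0)=m_{\rm dec}^{\rm reach}=m,\qquad M_{\nu'}(0)\ge(k+1)(m-R).$$

(iii) ***Positive regret.*** *For every integer $1\le k<c$ there is an $R$ such that, for every $m>R$, some instance and some $\epsilon>0$ have*
$$M_\nu(\epsilon)\le m,\qquad M_{\nu'}(\epsilon)\ge(k+1)(m-R).$$

*In (ii) and (iii), actions do not affect the dynamics. Taking suprema over all cases with finite denominator,*
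$$\sup\frac{M_{\nu'}(0)}{M_\nu(0)}=c_0,\qquad \sup\frac{M_{\nu'}(\epsilon)}{M_\nu(\epsilon)}=c .$$

The lower bounds have three ingredients. A relay task makes the encoder carry one of $m$ tokens, which the nuisance reroutes at each step. A competitor with too few codes has at most $k$ codes for each of many tokens, and Ramsey's theorem finds a set of these tokens that it treats alike. Finally, pairs of routes that share only their last token show that it cannot recall discarded tokens. On this set it must therefore act as a $k$-state converter. Appendix A contains the proofs.

For a stationary nuisance, define
$$\operatorname{per}(\nu)=\min\{|u|\ge1:\ \nu(u^r)>0\text{ for all }r\},\qquad \operatorname{hid}(\nu)=c(\emptyset\to\nu),$$
with $\operatorname{per}(\nu)=\infty$ if there is no such word $u$. Thus $\operatorname{hid}(\nu)$ is the least number of states of a hidden Markov model that emits on transitions and generates $\nu$.

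**Corollary 2 (The cost of ignoring).** *For every stationary nuisance,*
$$\sup\frac{M_\emptyset(0)}{M_\nu(0)}=\operatorname{per}(\nu),\qquad \sup\frac{M_\emptyset(\epsilon)}{M_\nu(\epsilon)}=\operatorname{hid}(\nu).$$
*The first factor is one exactly when some symbol can repeat arbitrarily many times in a row. The second is one exactly when $\nu$ is i.i.d.*

In Theorem 1(ii), a recurrent encoder that reads the nuisance attains the rate $\log m_{\rm dec}^{\rm reach}$. When $\operatorname{per}(\nu)$ is finite, every blind one needs $\log\operatorname{per}(\nu)-o(1)$ additional nats.

## 4 THE COST IN DEPLOYMENT

Distortion scores an encoder on histories that it did not generate. We now fix one task and run a *controller*, meaning an encoder together with a head, with $A_t=g(Z_t)$.

### 4.1 Sharp thresholds for a single task

Write the ergodic decomposition of a stationary nuisance as $\nu=\int\nu_\theta\,d\theta$, and set
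$$\operatorname{hid}^*(\nu)=\operatorname*{ess\,sup}_\theta\ \operatorname{hid}(\nu_\theta).$$
For ergodic $\nu$ this is $\operatorname{hid}(\nu)$.

**Theorem 3 (Deployment).** *Let $\nu$ be stationary on $n$ symbols. Fix any discount and any $\eta\in(0,1)$. All instances below have one task.*

(i) ***Simulation.*** *The value of any $m$-code controller that reads $\nu$ is matched or exceeded by a blind controller with $\operatorname{hid}^*(\nu)\,m$ codes. If the former is optimal, $\operatorname{per}(\nu)\,m$ codes suffice. Each statement applies when its factor is finite.*

(ii) ***Positive regret.*** *For all integers $1\le k\le\operatorname{hid}^*(\nu)$ and $m\ge\max\{n,2\}$, there is an instance in which an $m$-code controller that reads $\nu$ earns more than every blind controller with fewer than $km$ codes. If $\nu$ is ergodic, the first can be made to earn at least $(1-\eta)V^\star$ and the others at most $\eta V^\star$, with $V^\star>0$.*

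(iii) ***Zero regret.*** *For every integer $1\le k<\operatorname{per}(\nu)$ there is an $R$ such that, for every $m>R$, some instance with $V^\star>0$ has the following property. An $m$-code controller that reads $\nu$ is optimal, and every blind controller with fewer than $(k+1)(m-R)$ codes earns at most $\eta V^\star$.*

Part (ii) loses no additive term. Its task asks for a sample of the nuisance encrypted by a fresh one-time pad. The pad prevents the last action from doubling as memory, so each action needs its own copy of a generator (Appendix B).

By de Finetti's theorem, $\operatorname{hid}^*(\nu)=1$ exactly when $\nu$ is exchangeable. These are therefore the stationary nuisances that can be discarded in every deployed task at every memory size.

### 4.2 Decision rank three suffices

The preceding instances are large. The watermark of the introduction gives a small one. Let the core state be $t\bmod p$, with a single observation, actions $a=\pm1$, and reward
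$$\tfrac12\big(1+a\cos(2\pi t/p)\big).$$
All policy-tree value vectors lie in the span of $1$, $\cos$ and $\sin$, so the core has decision rank at most three. Let $N_t=N_1+t-1\bmod p$, with $N_1$ uniform.

**Theorem 4 (An unbounded gap at constant regret).** *Let $p\ge3$, and measure regret by $(1-\gamma)(V^\star-V)$. For every integer $Q\ge1$, a controller that reads the nuisance has regret at most $\pi/Q$ with $2Q+1$ codes, whatever $p$ is. Every blind controller with fewer than $p$ codes has regret at least $\frac14\big(1-(1-\gamma)p^3\big)$.*

## 5 THE EXCHANGE RATE AT WORK

Table 1 evaluates the three factors. Its first three rows are the nuisance laws used by Anonymous (2027), started in stationarity. Theorem 3 and Lemma 5 give $\operatorname{per}\le\operatorname{hid}^*\le\operatorname{hid}$.

**Table 1:** Worst-case factor by which ignoring a nuisance on $n$ symbols enlarges the codebook.

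| Nuisance | Zero regret (per) | One deployed task (hid\*) | Task family (hid) |
|---|---|---|---|
| i.i.d. | 1 | 1 | 1 |
| sticky chain $0.1I+0.9\,\mathbf 1\mathbf 1^\top/n$ | 1 | $n$ | $n$ |
| cycle with uniform phase | $n$ | $n$ | $n$ |
| one uniform symbol, repeated forever | 1 | 1 | $n$ |
| no repeat among $p\le n$ consecutive symbols | $p$ | $\ge p$ | $\ge p$ |
| 1-dependent proper 4-colouring | $\ge2$ | $\infty$ | $\infty$ |

**Markov nuisances.** A $j$-state generator factors the matrix of probabilities of $(N_1,N_2)$ through $\mathbb R^j$. In rows two to four this matrix has rank $n$. Storing the last symbol gives an $n$-state generator, so $\operatorname{hid}=n$.

**Predictability does not determine the cost.** In row five, each symbol is uniform among those absent from the previous $p-1$ steps. It cannot be guessed with probability above $1/(n-p+1)$, yet its factor is $p$ however large $n$ is. For row six, Holroyd & Liggett (2016) construct a stationary proper 4-colouring of $\mathbb Z$ whose values on sets at distance at least two are independent. They also present Schramm's theorem that no finitely dependent colouring is a function of a finite stationary Markov chain. A distractor that is entirely unpredictable two steps ahead can thus be worth more than any fixed factor in memory.

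**Comparing two distractors.** By Theorem 1, $\nu'$ is at least as useful as $\nu$ in every instance and at every regret level exactly when a memoryless channel maps $\nu'$ to $\nu$. At zero regret, for stationary Markov chains with no null symbols, the condition becomes a homomorphism between their transition graphs.

## 6 IMPLICATIONS FOR RECURRENT REPRESENTATIONS

**Irrelevance does not guarantee that discarding is free.** A nuisance that leaves every optimal value unchanged can still change the best value attainable with a given memory. Nuisance-free optimality extends to all recurrent problems in exactly the cases identified by Corollary 2 and Theorem 3.

**Large gaps need long horizons.** A blind controller can replay the best nuisance prefix using an $L$-state counter. This multiplies its codebook by $L$ and loses at most $\gamma^L$ in normalized value on a single task.

**Scope.** The factors are worst-case values, and the instances of Theorems 1 and 3 are built for the given nuisance. The constants $R$ are hypergraph Ramsey numbers. Theorem 1(iii) uses many tasks and a small $\epsilon$ that depends on $m$. We do not determine the factor for single-task distortion at positive regret, or for deployed controllers with randomized heads.

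## 7 CONCLUSION

For a recurrent encoder, the worst-case cost of discarding a distractor equals the cost of generating a substitute. At zero regret, any sequence in its support is a substitute, and the price is the least period. At positive regret, the price is the size of its smallest hidden Markov model, taken over ergodic components when a single task is deployed.

## A EXACT EXCHANGE-RATE THEORY

### A.1 Preliminaries

We use Ramsey's theorem (1930) in the following form. Given $r$, $s$ and a finite number of colours, there is an $R$ such that every colouring of the $r$-subsets of a set of size at least $R$ has an $s$-subset whose $r$-subsets all share one colour.

To *derandomize* an encoder or converter, replace each of its distributions by one outcome of positive probability. Every run of the resulting machine has positive probability for the original.

**Lemma 5 (Simulation).** *Fix an encoder and a head. Its expected loss on a task, or its deployment regret, has the form*
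$$\sum_w\nu(w)\Lambda(w),$$
*where the sum is over finite words and $\Lambda\ge0$ does not depend on $\nu$. Composing with a $k$-state converter multiplies the number of codes by $k$ and replaces $\nu$ in this formula by $K\nu'$.*

*Proof.* For the scored loss, let $\Lambda(w)$ be the sum, over histories $h$ of length $|w|$, of $\mu_\tau(h)$ times the expected regret when the encoder is fed $h$ and $w$. For deployment, use the performance-difference identity
$$V^\star-V=\sum_t\gamma^t\,\mathbb E\,\ell(H_t,A_t)$$
(Kakade & Langford, 2002), and condition its $t$-th term on $N_{1:t}$.

The composite encoder stores a pair $(z,j)$. It passes its input through the converter and uses the emitted symbol to update $z$. Its head ignores $j$. ∎

### A.2 The relay instance

Fix $\nu$, a length $L\ge1$, and $m$ *tokens* $[m]$, which are also the actions. The initial observation is a uniform token $y^0$. At times $1,\dots,L$, the observation is an independent uniform *move* $f=(y;y_1,\dots,y_n)\in[m]^{n+1}$. Under nuisance symbol $a$, a move acts on tokens by
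$$f_a(x)=\begin{cases}y_a,&x=y,\\ x,&x\ne y.\end{cases}$$
The hidden state is the sequence of observations so far. After time $L$, the system is absorbed with zero reward. Actions do not affect the dynamics. In all scoring laws past actions are fixed to $1$, and we omit them from histories.

For $h=(y^0,f^1,\dots,f^t)$ and $w\in[n]^t$, define
$$x(h,w)=f^t_{w_t}\circ\cdots\circ f^1_{w_1}(y^0),\qquad \operatorname{Leg}(h)=\{x(h,w):\nu(w)>0\}.$$
The *naming task* pays $1$ for an action in $\operatorname{Leg}(h)$ and $0$ otherwise. Its scoring law is uniform on the histories of length at most $L$, and its regret is $\mathbf 1[a\notin\operatorname{Leg}(h)]$.

The *relay encoder* $Z_t=x(H_t,N_{1:t})$ is recurrent, has $m$ codes, and has zero regret with the identity head. Since $\operatorname{Leg}(y^0)=\{y^0\}$, every action is needed. For the naming task alone, therefore,
$$M_\nu(0)=m_{\rm dec}^{\rm reach}=m. \tag{1}$$

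A *route* for $w\in[n]^t$ is a history whose moves have the form
$$f^s=(y^{s-1};y^s_1,\dots,y^s_n),\qquad y^{s-1}<y^s_1<\dots<y^s_n,\qquad y^s=y^s_{w_s},$$
where the $1+nt$ tokens $y^0$ and $y^s_a$ are distinct. Its *end* is $y^t$. Two routes for the same word are *twins* if they have the same end and share no other token.

**Lemma 6 (Routes).** *If $h$ is a route for $w$, then $x(h,w)$ is its end. For every other word $w'$ of the same length, $x(h,w')$ is a token of $h$ other than the end. Any $2nt+1$ tokens contain twin routes for each $w\in[n]^t$.*

*Proof.* Following $w$ visits $y^0,\dots,y^t$. A word that first differs at step $s$ reaches $y^s_{w'_s}$, which no later move displaces.

For $t=0$, both twins consist of the same single token. For $t\ge1$, use the smallest $2(1+n(t-1))$ tokens for two disjoint routes for $w_{1:t-1}$. Among the remaining $2n-1$ tokens, let the one of rank $2w_t-1$ be the common end. Divide those below it equally between the two last moves, and do the same with those above it. ∎

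### A.3 A small encoder contains a converter

For an encoder that reads $\nu'$, let $P_h$ be the law of its code after the history $h$.

**Lemma 7 (Rigidity).** *Fix integers $k,L,q\ge1$ and the two alphabets. There is an $R$, independent of $m$, with the following property. Suppose an encoder that reads $\nu'$ has fewer than $(k+1)(m-R)$ codes, and a head $g$ satisfies*
$$P_h\{z:g(z)\notin\operatorname{Leg}(h)\}\le\beta\qquad\text{for all }|h|\le L.$$
*Then there are a $k$-state converter $K$ and numbers $0\le\pi(w)\le(K\nu')(w)$, for $w\in[n]^L$, such that:*

(a) $\displaystyle\sum_w\big((K\nu')(w)-\pi(w)\big)\le\xi:=(L+1)\big(kn/q+2n^L\beta\big)$;

(b) *every $w$ has twin routes $h,h'$, with end $y$, such that*
$$\sum_{z:\,g(z)=y}\min\{P_h(z),P_{h'}(z)\}\ge\pi(w).$$

*If the encoder is deterministic, then $K$ is deterministic and the term $kn/q$ can be dropped.*

*Proof.* **A homogeneous set.** Call a token *thin* if $g$ maps at most $k$ codes to it. Fewer than $m-R$ tokens are not thin, so more than $R$ are thin. Label the codes of a thin token $y$ by pairs $(y,j)$ with $j\le k$.

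Colour each increasing tuple $f=(y;y_1,\dots,y_n)$ of thin tokens by the array of probabilities
$$\iota\big((y,j)\mid y\big),\qquad U\big((y_a,j')\mid(y,j),f,b\big),$$
each rounded down to a multiple of $1/q$. An entry that involves a nonexistent code is zero. The number of colours does not depend on $m$.

Choose $R$ so that there is a monochromatic set of size $2nL+n+1$. Remove its $n$ largest tokens and call the remainder $B$. Write the common colour as $\lambda^-(j)$ and $K^-(a,j'\mid j,b)$. These are substochastic. Every token of $B$ begins some tuple of the monochromatic set, so $\lambda^-$ applies to all of $B$.

For input and output words $u,w$ of length $t$, put
$$p_{u,w}(j)=\sum_{j_0,\dots,j_{t-1}}\lambda^-(j_0)\prod_{s=1}^tK^-(w_s,j_s\mid j_{s-1},u_s),\qquad j_t=j .$$
Along any route for $w$ inside $B$, with end $y$,
$$\Pr\big[Z_t=(y,j)\mid N'_{1:t}=u\big]\ge p_{u,w}(j). \tag{2}$$
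Indeed, each factor is a lower bound for the corresponding transition probability of the encoder.

**Little mass is lost.** Let $\sigma_t=\sum_{u,w,j}\nu'(u)p_{u,w}(j)$, so that $\sigma_t\le1$. The assumption at length zero gives $\sigma_0\ge1-\beta-k/q$.

Fix $t<L$ and $w\in[n]^t$. Take twin routes $h,h'$ for $w$ on the smallest $2nt+1$ tokens of $B$, and let $y$ be their end. Append the move $f=(y;y_1,\dots,y_n)$ formed from the next $n$ tokens of $B$. By Lemma 6,
$$\operatorname{Leg}(hf)\cap\operatorname{Leg}(h'f)\subseteq\{y_1,\dots,y_n\}.$$

Let $J(j,b)$ be the probability that, from $(y,j)$ on input $(f,b)$, the encoder moves to a code that $g$ maps outside $\{y_1,\dots,y_n\}$. Such a code is illegal after at least one of $hf$ and $h'f$. By (2), applied to both routes,
$$\sum_{u,b,j}\nu'(ub)\,p_{u,w}(j)\,J(j,b)\le2\beta .$$
Only existing codes contribute to this sum. For these, rounding gives
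$$1-\sum_{a,j'}K^-(a,j'\mid j,b)\le J(j,b)+kn/q .$$
Summing over $w$ yields $\sigma_t-\sigma_{t+1}\le kn/q+2n^t\beta$. Hence $1-\sigma_L\le\xi$.

**The converter.** Complete $\lambda^-$ and $K^-$ to stochastic kernels by assigning all missing mass to state $1$ and symbol $1$. Call the result $K$, and put
$$\pi(w)=\sum_{u,j}\nu'(u)p_{u,w}(j).$$
Then $\pi\le K\nu'$, and the total difference is $1-\sigma_L$. This proves (a). Averaging (2) over $u$ along twin routes in $B$ proves (b). For a deterministic encoder all entries are $0$ or $1$, so rounding loses nothing. ∎

### A.4 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* **(i)** Apply Lemma 5. If $K\nu'=\nu$, every task loss is unchanged. If a loss is zero, then $\Lambda(w)=0$ whenever $\nu(w)>0$, so inclusion of supports suffices.

**(ii)** There are finitely many deterministic $k$-state converters. Since $k<c_0$, each emits some $\nu$-null word with positive probability. Extensions of null words are null, so we may take all these words to have one length $L$. Use the relay instance with the naming task, for which (1) holds.

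Suppose an encoder that reads $\nu'$ has zero distortion and fewer than $(k+1)(m-R)$ codes. Derandomizing preserves zero distortion. Lemma 7 with $\beta=0$ then gives a deterministic converter with $\pi=K\nu'$ on $[n]^L$. Choose $w$ with $\nu(w)=0<\pi(w)$. By (b), the head names the end of a route for $w$ with positive probability. By Lemma 6 that token is illegal, a contradiction.

**(iii)** The $k$-state converters form a compact set, on which each word probability is continuous. Those that match $\nu$ at length $L$ form decreasing closed sets. Their intersection is empty because $k<c$, so one of these sets is empty. By compactness again, there are $L$ and $\delta>0$ such that every $k$-state converter has a word $w\in[n]^L$ with
$$(K\nu')(w)\ge\nu(w)+\delta. \tag{3}$$

Choose $q$ and $\beta>0$ so that $\xi\le\delta/2$, and take $R$ from Lemma 7. Let $S$ be the number of histories scored by the naming task, and set
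$$\epsilon=\min\{\beta/S,\ \delta/8\}.$$
For every $w\in[n]^L$ and every pair of twin routes $h,h'$ for $w$, add a task with scoring law uniform on $\{h,h'\}$. It pays
$$r_w=\frac{2\epsilon}{\nu(w)+\delta/4}\le1$$
for action $1$ at $h$ and for action $2$ at $h'$, and it pays nothing otherwise.

Give the relay encoder the head that answers $1$ exactly on the tokens of $h$, and $2$ elsewhere. By Lemma 6, it errs only at $h'$, and only when $N_{1:L}=w$. Its loss is $r_w\nu(w)/2<\epsilon$. Hence $M_\nu(\epsilon)\le m$.

Now suppose an encoder that reads $\nu'$ has distortion at most $\epsilon$ and fewer than $(k+1)(m-R)$ codes. Its best naming head is illegal with probability at most $S\epsilon\le\beta$ at each history. Lemma 7 and (3) give a word with $\pi(w)\ge\nu(w)+\delta/2$. Consider the task for the twin routes in (b). On each code, any head is wrong at $h$ or at $h'$. Its loss is therefore at least
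$$\frac{r_w}2\sum_z\min\{P_h(z),P_{h'}(z)\}\ \ge\ \epsilon\,\frac{\nu(w)+\delta/2}{\nu(w)+\delta/4}\ >\ \epsilon ,$$
a contradiction.

The formulas for the suprema follow by letting $m\to\infty$. When a factor equals one, an instance with a single action attains it. ∎

*Proof of Corollary 2.* It remains to show that $c_0(\emptyset\to\nu)=\operatorname{per}(\nu)$. A counter with $|u|$ states emits $uuu\cdots$, which gives one inequality.

Conversely, derandomize a $k$-state generator that never emits a null word. Its output has the form $vuuu\cdots$ with $1\le|u|\le k$. Stationarity gives $\nu(u^r)\ge\nu(vu^r)>0$ for every $r$, so $\operatorname{per}(\nu)\le k$. Finally, one-state generators produce exactly the i.i.d. laws. ∎

## B DEPLOYMENT THEORY

### B.1 Test instances

In a *test instance*, observations are i.i.d. uniform on a finite set. The hidden state records the observations and actions up to a fixed time. The system then enters one of two absorbing states. It pays $1$ per step if the transcript passed a prescribed test, and $0$ otherwise. There are no other rewards, so the value of a controller is a fixed positive multiple of its probability of passing.

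Since $A_{t-1}=g(Z_{t-1})$, the update of a blind controller can be written as $U(z'\mid z,o)$.

### B.2 Padded copies

Let observations $X_t$ and actions $A_t$ lie in $\mathbb Z_m$, and identify the nuisance alphabet with a subset of $\mathbb Z_m$. The *padding controller* plays $A_t=Z_t=X_t+N_t$ and has $m$ codes. Its transcript from time $1$ onward has the law
$$P_\nu(x_{1:s},a_{1:s})=m^{-s}\,\nu(a_1-x_1,\dots,a_s-x_s).$$
Let $P_{\lambda,U,g}$ be the corresponding law for a blind controller started from $Z_0\sim\lambda$.

**Lemma 8 (One generator per action).** *If $\nu$ is stationary and $P_{\lambda,U,g}=P_\nu$, then $|g^{-1}(y)|\ge\operatorname{hid}(\nu)$ for every $y\in\mathbb Z_m$.*

*Proof.* For $z,z'\in g^{-1}(y)$, put
$$\alpha(z)=m\Pr[Z_1=z],\qquad K_a(z,z')=U(z'\mid z,y-a),$$
and write $K_w=K_{w_1}\cdots K_{w_s}$. Consider the event that $A_1=\dots=A_{s+1}=y$ and $X_{i+1}=y-w_i$ for $1\le i\le s$. For the blind controller its probability is $m^{-s-1}\alpha K_w\mathbf 1$. Under $P_\nu$, stationarity makes it $m^{-s-1}\nu(w)$. Thus
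$$\nu(w)=\alpha K_w\mathbf 1\qquad\text{for every word }w.$$

We normalize these nonnegative matrices by the usual harmonic transform. Delete each $z$ for which $(\alpha K_w)(z)=0$ for all $w$. The remaining set is closed under the transitions, so the formula persists.

Let $G=\sum_aK_a$. Summing over continuations gives $\nu(w)=\alpha K_wG^r\mathbf 1$ for every $r$. Each remaining coordinate of $G^r\mathbf 1$ is therefore bounded in $r$. Let $v$ be a limit point of $r^{-1}\sum_{i<r}G^i\mathbf 1$. Then
$$v\ge0,\qquad Gv=v,\qquad \nu(w)=\alpha K_wv .$$

States with $v=0$ lead only to such states and contribute nothing. On the others, the initial law $\alpha(z)v(z)$ and the kernel $K_a(z,z')v(z')/v(z)$ are stochastic. Their products telescope to $\nu(w)$, so they generate $\nu$. ∎

For a transcript of length $T+s-1$, let $\widehat P$ be the empirical distribution of its $T$ consecutive blocks of length $s$. Let $\mathcal P_s$ be the compact set of $s$-step marginals of all laws $P_{\lambda,U,g}$ on $km-1$ codes. Smaller controllers are included by adding unused codes. Distances below are in the maximum norm.

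**Lemma 9 (Empirical blocks).** *Every blind controller with fewer than $km$ codes satisfies*
$$\Pr\big[\operatorname{dist}(\widehat P,\mathcal P_s)\ge\delta\big]\le\frac{2s\,m^{2s}}{T\delta^2}.$$
*For the padding controller with a stationary ergodic nuisance, $\widehat P$ converges in probability to the $s$-step marginal of $P_\nu$.*

*Proof.* Fix a block $b$. Let $I_t$ indicate that the transcript at times $t+1,\dots,t+s$ equals $b$. Given the run up to time $t$, its mean is the probability $P_{Z_t,U,g}(b)$ obtained by starting from the code $Z_t$.

The differences $I_t-P_{Z_t,U,g}(b)$ lie in $[-1,1]$, have mean zero, and are uncorrelated at lags of at least $s$. If $\widehat\lambda$ is the empirical law of $Z_0,\dots,Z_{T-1}$, it follows that
$$\mathbb E\big(\widehat P(b)-P_{\widehat\lambda,U,g}(b)\big)^2\le2s/T .$$
The $s$-step marginal of $P_{\widehat\lambda,U,g}$ always lies in $\mathcal P_s$. Chebyshev's inequality and a union bound over the $m^{2s}$ blocks prove the first claim.

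For the second, write $b=(x,a)$ and condition on the nuisance. Then $I_t$ has mean $m^{-s}\mathbf 1[N_{t+1:t+s}=a-x]$, and indicators at lags of at least $s$ are independent. The same variance bound and the ergodic theorem give the claim. ∎

### B.3 Proof of Theorem 3

**(i)** By Lemma 5, the regret under $\nu$ is the average of the regrets under its ergodic components. A set of components of positive measure has regret at most this average. Choose one of them with $\operatorname{hid}(\nu_\theta)\le\operatorname{hid}^*(\nu)$, and simulate it. If the regret under $\nu$ is zero, simulate instead a periodic sequence in the support.

**(ii)** Suppose first that $\nu$ is ergodic. With $km-1$ codes, some action has fewer than $k$ codes. By Lemma 8, no law $P_{\lambda,U,g}$ on that many codes equals $P_\nu$.

The parameters that match $P_\nu$ for $s$ steps form decreasing compact sets, so one of these sets is empty. Hence, for some $s$ and $\delta>0$, the $s$-step marginal of $P_\nu$ is at distance at least $2\delta$ from $\mathcal P_s$.

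Use the test $\operatorname{dist}(\widehat P,\mathcal P_s)\ge\delta$. By Lemma 9, for large $T$ the padding controller passes with probability at least $1-\eta/2$. Every blind controller with fewer than $km$ codes passes with probability at most $\eta/2$. The optimal passing probability lies in $[1-\eta/2,1]$, which gives both value bounds.

For general stationary $\nu$, the components with $\operatorname{hid}(\nu_\theta)\ge k$ have positive measure. Each admits an $s$ and a rational $\delta$ as above, so a single pair $(s,\delta)$ works for a set of components of measure $\kappa>0$. As $T\to\infty$, the padding controller passes with probability at least $\kappa-o(1)$. The blind passing probabilities tend uniformly to zero.

**(iii)** Since $k<\operatorname{per}(\nu)=c_0(\emptyset\to\nu)$, there is an $L$ such that every deterministic $k$-state generator, from every starting state, emits a $\nu$-null word in $L$ steps.

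Let the actions be $[m]$, and let the observations be increasing tuples $e=(e_1<\dots<e_n)$ in $[m]$. The action $e_a$ *spells* the symbol $a$. A transcript passes if its actions at times $1,\dots,T$ all spell symbols and the resulting word has positive $\nu$-probability. The $m$-code controller that plays $e_{N_t}$ passes almost surely.

Take a blind controller with fewer than $(k+1)(m-R)$ codes. Let $\bar U(z,e)$ be a most likely successor of $z$. It has probability at least $1/((k+1)m)$. As in Lemma 7, more than $R$ actions are thin, and we label their codes $(y,j)$.

Colour each increasing tuple $(y;e)$ of thin actions by recording, for every $j\le k$, one of three outcomes:

- the code $(y,j)$ does not exist;
- $\bar U((y,j),e)=(e_a,j')$, together with the pair $(a,j')$;
- the successor spells no symbol.

Choose $R$ so that there is a monochromatic set of size $n(L+1)$. Split it into $L+1$ consecutive tuples, and present them in increasing order.

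Start from any code and follow $\bar U$. Either some action spells no symbol, or the last $L$ steps follow one deterministic $k$-state generator and spell a null word. By stationarity, a word containing a null subword is null. The test fails in both cases.

Thus each successive block of $L+1$ steps causes failure with conditional probability at least $\big((k+1)m^{n+1}\big)^{-(L+1)}$, whatever happened before. For large $T$, the passing probability is at most $\eta$, uniformly over these controllers. ∎

### B.4 Proof of Theorem 4

**Reading the nuisance.** Use one initial code, with action $+1$. At time $1$, round $2\pi(1-N_1)/p$ to a nearest multiple $\psi$ of $2\pi/Q$, modulo $2\pi$. From then on, store $\psi$ and the sign of $\cos(2\pi N_t/p+\psi)$, and play that sign. This uses $2Q+1$ codes.

The estimated angle is within $\pi/Q$ of $2\pi t/p$. The sign can therefore be wrong only when $|\cos(2\pi t/p)|\le\pi/Q$, and this also bounds the regret of that step.

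**Ignoring it.** We adapt the polygon argument of Dmitriev & Dynkin (1946). The code of a blind controller is a Markov chain on $M<p$ states, with initial law $\lambda$ and transition matrix $P$. Put $\omega=e^{2\pi i/p}$ and
$$v=\sum_{t\ge0}(\gamma\omega P)^tg,\qquad\text{so that}\qquad v=g+\gamma\omega Pv .$$
The controller's value is $\frac1{2(1-\gamma)}+\frac12\operatorname{Re}(\lambda v)$.

Let $W=\max_z|v(z)|$. Choose $|\zeta|=1$ so that the numbers
$$b_j=\max_z\operatorname{Re}\big(\zeta\omega^jv(z)\big)$$
have $b_0=W$. The equation for $v$ gives $b_j\le1+\gamma b_{j+1}$. If $W>M$, induction yields $b_j\ge W-j>0$ for $0\le j\le M$.

Two of these $M+1$ maxima, say those with indices $j<j'$, occur at the same code. Since $0<j'-j<p$,
$$2(W-M)\le|\omega^j+\omega^{j'}|\,W\le2\cos(\pi/p)\,W .$$
Using $1-\cos(\pi/p)\ge2/p^2$, we obtain $W\le Mp^2/2<p^3/2$. This bound also holds if $W\le M$.

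Finally,
$$\sum_t\gamma^t|\cos(2\pi t/p)|\ \ge\ \sum_t\gamma^t\cos^2(2\pi t/p)\ =\ \frac1{2(1-\gamma)}+\frac12\operatorname{Re}\frac1{1-\gamma\omega^2}\ \ge\ \frac1{2(1-\gamma)} .$$
Hence $V^\star-V\ge\frac1{4(1-\gamma)}-\frac{p^3}4$. Multiplying by $1-\gamma$ completes the proof. ∎
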